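# Regret Minimizing Audits Revisited: A Proof from One Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Blocki, Christin, Datta and Sinha proved an explicit high-probability regret bound for RMA, an audit mechanism that learns from estimates of its losses. Their proof, like the standard proof of such bounds, combines a multiplicative weights argument with a concentration inequality. We show that the concentration inequality can be dropped. The elementary inequality that controls the mechanism's weights, used a second time, controls the estimation noise as well. The resulting proof takes under a page and needs only Bernoulli's inequality, the bound $1-x<e^{-x}$ for $x>0$, and Markov's inequality. It applies to the same mechanism with the same learning parameter, and gives slightly better constants.**

## I. Introduction

A hospital can afford to inspect only some of the accesses that its employees make to patient records. Blocki, Christin, Datta and Sinha [1] model the choice of inspections as a repeated game and propose the Regret Minimizing Audit (RMA) mechanism. Their main theorem says that, with high probability, RMA does nearly as well as every fixed inspection strategy. The constants are an essential part of the theorem, since an organization runs only a limited number of audits.

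The proof in [1] uses four lemmas, six claims and two applications of Hoeffding's inequality [2]. The simplest alternative we know of is the standard one: bound the estimated regret by the argument of Blum and Mansour [3], and then apply the Azuma–Hoeffding inequality [2], [4] to the difference between true and estimated regret. This route still rests on two analytic estimates, one for the weights and one, Hoeffding's lemma, for the noise.

Our contribution is a **proof that uses only the first estimate**, with no loss in the constants.

### A. Overview of Results

*The inequality:* For $0<\beta<1$ and $x,y\in[0,1]$,
$$\beta^{\,x-\beta y}\le 1+(1-\beta)(y-x).$$
The left side has the form of RMA's weight update. The inequality says that the update creates no weight on average whenever $x$ and $y$ agree on average.

*Averaging over experts:* The estimated loss of RMA is the weighted average of the estimated losses of the available strategies. Hence the total weight never grows, which bounds the estimated regret. This step is due to Blum and Mansour [3].

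*Averaging over the noise:* The true and estimated regrets of a round have the same conditional mean. We rescale these two numbers to $[0,1]$ and feed them to the same update. The expected total weight never grows, which bounds the true regret in terms of a slightly discounted estimated regret. The total estimation error is never bounded.

Sections II and III recall the model, the mechanism and the theorem. Section IV compares the proofs, and Section V states the assumption on the estimator. Section VI outlines the argument, Section VII covers related work, and Section VIII concludes. The complete proof is in Appendices A–C.

## II. Model

We recall the parts of the model of [1] on which the theorem depends.

*Action space:* A defender plays $T$ rounds against an adversary, who may adapt to past play. The defender has $N$ actions, called *experts*. An expert $s$ specifies how many tasks of each type to inspect. In round $t$, the adversary's tasks and the budget determine a nonempty set $\mathsf{AWAKE}^t$ of feasible experts. We set $I_s(t)=1$ if $s\in\mathsf{AWAKE}^t$ and $I_s(t)=0$ otherwise.

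*Losses:* In round $t$, expert $s$ has a true loss $\mathbf L^t(s)\in[0,1]$. After the audit, the defender computes an estimate $\tilde{\mathbf L}^t(s)\in[0,1]$. Both quantities may be random.

## III. Audit Mechanism and Property

### A. Audit Mechanism

RMA uses the learning parameter $\gamma=1-\sqrt{2\ln N/T}$. This is positive when $T>2\ln N$. For smaller $T$ the bounds below exceed $1$, and every defender meets them.

**Algorithm 1** (RMA [1]). Start with $w^1_s=1$ for every $s$. In round $t$:

1. Play an awake expert $s$ with probability $p^t_s$ proportional to $w^t_s$. Sleeping experts have $p^t_s=0$.
2. Compute $\tilde{\mathbf L}^t$ and $\tilde{\mathbf L}^t(\mathsf{RMA})=\sum_s p^t_s\tilde{\mathbf L}^t(s)$.
3. Leave the weights of sleeping experts unchanged. For awake $s$, set
$$w^{t+1}_s=w^t_s\,\gamma^{\tilde{\mathbf L}^t(s)-\gamma\tilde{\mathbf L}^t(\mathsf{RMA})}.$$

### B. Property

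Let $\mathbf L^t(\mathsf{RMA})=\sum_s p^t_s\mathbf L^t(s)$. The regret against $s$ in round $t$, and in total, is
$$\mathbf r^t_s=I_s(t)\bigl(\mathbf L^t(\mathsf{RMA})-\mathbf L^t(s)\bigr),\qquad \mathbf R_s=\sum_{t=1}^T\mathbf r^t_s .$$
Thus $\mathbf R_s$ is the quantity $\mathbf{Regret}(\mathsf{RMA},s)$ of [1]. We define $\tilde{\mathbf r}^t_s$ and $\tilde{\mathbf R}_s$ in the same way from $\tilde{\mathbf L}^t$. Both $\mathbf r^t_s$ and $\tilde{\mathbf r}^t_s$ lie in $[-1,1]$.

**Theorem 1.** *Suppose that the estimator satisfies condition (1) of Section V. Then, for every $\epsilon\in(0,1)$,*
$$\Pr\left[\exists s,\ \frac{\mathbf R_s}{T}\ge \frac32\sqrt{\frac{2\ln N}{T}}+2\sqrt{\frac{2\ln(N/\epsilon)}{T}}\right]\le\epsilon .$$

**Remark 1.** *The main theorem of [1] is the same statement with the larger threshold*
$$2\sqrt{\frac{2\ln N}{T}}+2\sqrt{\frac{2\ln(4N/\epsilon)}{T}}+\frac{2\ln N}{T},$$
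*so it follows at once. (For $\epsilon\ge1$ there is nothing to prove.) In the example of [1], where $N=9$, $T=1825$ and $\epsilon=1/100$, the threshold falls from about $0.29$ to below $0.25$.*

## IV. Discussion

A proof of the Azuma–Hoeffding inequality has four steps:

1. Bound an exponential by a chord.
2. Establish a second-order estimate, such as $\cosh\theta\le e^{\theta^2/2}$.
3. Iterate over the rounds.
4. Apply Markov's inequality with a suitable parameter.

Our proof keeps the last two steps. The first is already supplied by the analysis of the weights, and the second disappears. If Azuma–Hoeffding is quoted without proof, the standard argument is about as short on the page as ours. The saving is in what has to be proved, since the argument here is complete without any such citation.

To keep the constants, it matters where the weight inequality is applied. The obvious choice is to compare true and estimated *losses*, once for RMA and once for the expert, and to bound each total loss by $T$. This puts a factor $4$ in front of $\sqrt{\ln(1/\epsilon)/T}$, where the theorem allows only $2\sqrt2$. Comparing rescaled *regrets* gives exactly $2\sqrt2$.

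## V. Estimating Losses

*Estimator properties:* Let $\mathbf X^t_s=\tilde{\mathbf L}^t(s)-\mathbf L^t(s)$. In [1, Section V], this error is considered once the players' actions in round $t$ have been fixed. It is required to have mean zero (*accuracy*) and to be independent of the other rounds (*independence*).

We use only the following consequence. Let $\mathcal H^t$ be the history consisting of all earlier rounds, including their losses and estimates, together with $\mathsf{AWAKE}^t$. Then
$$E[\mathbf X^t_s\mid\mathcal H^t]=0\qquad\text{for all } s,t. \tag{1}$$
Beyond (1), the errors may depend arbitrarily on one another and on the past.

**Remark 2.** *The two properties must be understood conditionally on the play so far, as they are in the example estimator of [1]. If one asks only that each expert's errors, viewed in isolation, be independent with mean zero, then RMA can have linear regret (Appendix D). Also, Claim 3 of [1] treats the sums $\sum_s p^t_s\mathbf X^t_s$ as independent across rounds. They need not be, since $p^t$ depends on earlier errors. Our proof avoids that step.*

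## VI. Proof Outline

Put
$$\eta=\sqrt{\frac{2\ln N}{T}},\qquad \lambda=\sqrt{\frac{2\ln(N/\epsilon)}{T}},\qquad\gamma=1-\eta,\qquad\beta=1-\lambda .$$
The threshold in Theorem 1 is $\frac32\eta+2\lambda$. The theorem is trivial if $N=1$, because the regret is then zero. It is also trivial if $\lambda\ge1$, because $\mathbf R_s\le T$. We therefore assume $0<\eta<\lambda<1$.

Both steps of the proof rest on the following fact.

**Fact 1.** *For all $b\in(0,1)$ and $x,y\in[0,1]$, we have $b^{\,x-by}\le1+(1-b)(y-x)$.*

Taking $b=\gamma$ bounds the weights of RMA and yields the first lemma.

**Lemma 1.** *In every play of the game, $\tilde{\mathbf R}_s<\frac32\eta T$ for all $s$.*

Taking $b=\beta$ bounds the expectation of a second family of weights, used only in the analysis, and yields the second.

**Lemma 2.** *With probability at least $1-\epsilon$, we have $\mathbf R_s<\beta\tilde{\mathbf R}_s+2\lambda T$ for all $s$.*

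Theorem 1 follows by substituting the first bound into the second.

## VII. Related Work

### A. Auditing in Computer Security

The audit game, the mechanism and the theorem, with the threshold in Remark 1, are due to Blocki et al. [1]. So is the plan of passing through the estimated regret. We change the way the true regret is recovered from it.

### B. Regret Minimization

*1) Sleeping Experts:* RMA's update is the one Blum and Mansour [3] use for time selection functions. Fact 1 is the product of two inequalities from their analysis, which appear as Facts 2 and 3 in [1]. Lemma 1 is their argument in condensed form, and we claim no novelty for it. We write it in terms of one-round regrets, as do Gaillard, Stoltz and van Erven [5].

*2) Imperfect Information:* Combining a pathwise regret bound with Azuma–Hoeffding is a textbook technique [6]. Aamand et al. [7] give a recent instance for multiplicative weights with sampled losses. Lemma 2 belongs to the same exponential supermartingale method as [2], [4]. Its closest relatives are the martingale bounds with multiplicative error of Littlestone [8], Zhang [9], and Kuszmaul and Qi [10]. Those results compare a sum with its conditional means. Lemma 2 compares two random sums directly, using the inequality already needed for the algorithm.

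*3) Regret and Concentration:* The connection between the two subjects is well known. Hoeffding's lemma gives the usual analysis of exponential weights [6], and Chernov and Vovk [11] derive regret bounds with time selection functions from Hoeffding's supermartingale. Rakhlin and Sridharan [12] prove equivalences between regret bounds and martingale tail bounds, and Balsubramani [13] treats both through a single game. Our observation is narrower: for RMA, the first-order inequality in Fact 1 is enough for both purposes.

## VIII. Conclusion and Future Work

The regret bound for RMA follows from one elementary inequality, averaged once over the experts and once over the estimation noise. As in the main theorem of [1], we assumed that $T$ is known in advance. It would be useful to have an equally short analysis of the variant with a dynamically tuned learning parameter, which is sketched in [1, Remark 7].

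## Appendix

Appendices A–C prove Theorem 1. Appendix D justifies Remark 2 and is not part of the proof.

Recall that $0<\eta<\lambda<1$. Since $\gamma=1-\eta<e^{-\eta}$ and $\beta=1-\lambda<e^{-\lambda}$, we have
$$N=e^{\eta^2T/2}<\gamma^{-\eta T/2},\qquad N/\epsilon=e^{\lambda^2T/2}<\beta^{-\lambda T/2}. \tag{2}$$

### A. Estimated Regret

**Reminder of Fact 1.** *For all $b\in(0,1)$ and $x,y\in[0,1]$, we have $b^{\,x-by}\le1+(1-b)(y-x)$.*

*Proof:* Bernoulli's inequality states that $z^c\le1+c(z-1)$ for $z>0$ and $c\in[0,1]$. Hence
$$b^{x}\,(1/b)^{by}\le\bigl(1-(1-b)x\bigr)\bigl(1+(1-b)y\bigr)\le1+(1-b)(y-x).\qquad\blacksquare$$

**Reminder of Lemma 1.** *In every play of the game, $\tilde{\mathbf R}_s<\frac32\eta T$ for all $s$.*

*Proof:* For every $s$ and $t$,
$$\gamma^{\,\eta-\tilde{\mathbf r}^t_s}\ \le\ w^{t+1}_s/w^t_s\ \le\ 1+\eta\,\tilde{\mathbf r}^t_s .$$
For a sleeping expert this reads $\gamma^\eta\le1\le1$. For an awake expert, the upper bound is Fact 1. The lower bound holds because the exponent in the update equals $\eta\tilde{\mathbf L}^t(\mathsf{RMA})-\tilde{\mathbf r}^t_s\le\eta-\tilde{\mathbf r}^t_s$.

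By the definition of $p^t$, we have $\sum_s w^t_s\tilde{\mathbf r}^t_s=0$. The upper bound therefore shows that the total weight, initially $N$, never grows. The lower bound and (2) now give
$$\gamma^{\,\eta T-\tilde{\mathbf R}_s}\le w^{T+1}_s\le N<\gamma^{-\eta T/2}.$$
Comparing exponents proves the lemma. ∎

### B. True Regret

**Reminder of Lemma 2.** *With probability at least $1-\epsilon$, we have $\mathbf R_s<\beta\tilde{\mathbf R}_s+2\lambda T$ for all $s$.*

*Proof:* Define weights by $\mathbf u^1_s=1$ and
$$\mathbf u^{t+1}_s=\mathbf u^t_s\,\beta^{\,x-\beta y},\qquad\text{where } x=\frac{1-\mathbf r^t_s}{2},\quad y=\frac{1-\tilde{\mathbf r}^t_s}{2}.$$
Both $x$ and $y$ lie in $[0,1]$. The history $\mathcal H^t$ determines $I_s(t)$, $p^t$ and $\mathbf u^t_s$. So by (1),
$$y-x=\tfrac12 I_s(t)\Bigl(\mathbf X^t_s-\sum_\sigma p^t_\sigma\mathbf X^t_\sigma\Bigr)$$
has conditional mean zero, and Fact 1 gives $E[\mathbf u^{t+1}_s\mid\mathcal H^t]\le\mathbf u^t_s$.

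It follows that $E\bigl[\sum_s\mathbf u^{T+1}_s\bigr]\le N$. By Markov's inequality, this sum is at most $N/\epsilon$ with probability at least $1-\epsilon$. On that event, (2) shows that every $s$ satisfies
$$\beta^{(\lambda T+\beta\tilde{\mathbf R}_s-\mathbf R_s)/2}=\mathbf u^{T+1}_s\le N/\epsilon<\beta^{-\lambda T/2}.$$
Comparing exponents proves the lemma. ∎

### C. Main Theorem

**Reminder of Theorem 1.** *Under (1), $\Pr\bigl[\exists s,\ \mathbf R_s/T\ge\frac32\eta+2\lambda\bigr]\le\epsilon$.*

*Proof:* Since $0<\beta<1$, Lemmas 1 and 2 show that, with probability at least $1-\epsilon$, every $s$ satisfies
$$\mathbf R_s<\beta\tilde{\mathbf R}_s+2\lambda T<\tfrac32\eta T+2\lambda T.\qquad\blacksquare$$

### D. Why Conditioning Is Needed

Take two experts, which inspect one task and two tasks respectively. Expert 1 is always awake, and the adversary decides when expert 2 is awake. Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and set
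$$\mathbf L^t(1)=\tfrac34,\quad \mathbf X^t_1=\tfrac14\xi_{t+1},\qquad \mathbf L^t(2)=\tfrac12,\quad \mathbf X^t_2=\tfrac12\xi_t .$$
All losses and estimates lie in $[0,1]$, and each expert's errors are independent with mean zero. However, round $t-1$ reveals $\xi_t$. Let the adversary wake expert 2 in exactly those rounds $t\ge2$ with $\xi_t=1$.

In these rounds $\tilde{\mathbf L}^t(2)=1\ge\tilde{\mathbf L}^t(1)$, so the ratio $w_1/w_2$ does not decrease. In any other round it is multiplied by at least $\gamma^\eta$. The ratio therefore stays at least $\gamma^{\eta T}$, which tends to $1/4$ as $T\to\infty$. For large $T$ we thus have $p^t_1\ge1/6$ throughout, and each round in which expert 2 is awake adds at least $1/24$ to $\mathbf R_2$. The fraction of such rounds tends to $1/2$ in probability, so $\Pr[\mathbf R_2\ge T/50]\to1$.
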